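# Committees versus Polyhedra: What Dissenting Votes Can Save in Separating a Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let a convex body $A\subset R^n$ be separated from a closed set $B$ by a vote of $q$ linear functions, at most $j$ of which vote against any given point of $A$. For fixed $n\ge2$, we show that the sets are separated by a convex polyhedron with $O\big(q^{\min(j+1,\lfloor n/2\rfloor)}(j+1)^{\lceil n/2\rceil-1}\big)$ facets. We construct examples showing that this order is exact for all $0\le j<q$. In particular, replacing a majority committee of $q$ elements takes $\Theta(q^{n-1})$ facets in the worst case. For the unit ball in fixed dimension $n\ge3$, a gap $\varepsilon\le1$, and $j\le1/\varepsilon$, the least number of elements has order $\varepsilon^{-(n-1)/2}(j+1)^{-(n-3)/2}$, up to a power of $\log(j+2)$.

**Keywords:** committee decision rule, polyhedral separation, approximation of convex bodies, lower bounds.

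## INTRODUCTION

In the committee approach to learning [1], two classes $A,B\subset R^n$ are distinguished by a vote of linear functions $l_i(\cdot)=(d_i,\cdot)-\alpha_i$. We list each function as many times as its integer weight prescribes. The list $l_1,\dots,l_q$ is a *majority committee* separating $A$ and $B$ if more than half of its elements are positive at each point of $A$ and more than half are negative at each point of $B$. Kobylkin and Khachai extended this notion to other voting thresholds.

**Definition 1.1** [2]. For integers $s>t$, the list $l_1,\dots,l_q$ is an *$(s,t,q)$-committee* separating $A$ and $B$ if at least $s$ elements are positive at each point of $A$ and at most $t$ elements are nonnegative at each point of $B$. (We allow $t=0$.)

A *convex body* is a compact convex set with nonempty interior.

**Theorem 1.1** [2, Theorem 3.3]. *A convex body can be separated by a majority committee from any closed set that it does not meet.*

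The proof in [2] encloses the body in a polyhedron close to it in the Hausdorff metric. If the polyhedron has $m$ facets, they form an $(m,m-1,m)$-committee, and constant functions complete it to a majority committee. Before this completion the vote on $A$ is unanimous, so the freedom to take $s<q$ is never used.

**Problem.** How much smaller than the best separating polyhedron can an $(s,t,q)$-committee be, if $A$ is a convex body and $j=q-s$ elements may dissent?

Two known results on hyperplane arrangements limit the gain in fixed dimension. The bound of Clarkson and Shor [3] on the first $j$ levels yields a polyhedron with $O(q^{\lfloor n/2\rfloor}(j+1)^{\lceil n/2\rceil})$ facets. Raz's theorem [4] on the outer zone of a convex surface yields one with $O(q^{n-1})$ facets. Counting the faces of the decision surface cannot give the exact answer, since a single level can have complexity $q^{n-1}e^{c\sqrt{\log q}}$ [5].

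The closest earlier examples of a gain concern the ball. Approximating it within $\varepsilon$ by a polyhedron takes order $\varepsilon^{-(n-1)/2}$ facets, the upper bound being Dudley's [6]. Cheang and Barron [7] used a vote of $O(n^2\varepsilon^{-2})$ half-spaces, and Artstein-Avidan, Friedland, and Milman [8] used $O(n\varepsilon^{-2}\log(1/\varepsilon))$. Those bounds are explicit in the dimension, unlike ours, but they do not restrict the dissent.

Below the problem is solved up to constant factors in every fixed dimension (Theorem 2.1). The upper bound improves the one obtained from [3] by a factor of order at least $j+1$. The matching examples lie in the setting of the proof of Theorem 1.1, namely Hausdorff approximation. We then find how the committee size for the ball depends on $j$, up to a polylogarithmic factor in $j$ (Theorem 5.1).

## COMMITTEES WITH BOUNDED DISSENT

Throughout, $n\ge2$ and $p=\lfloor n/2\rfloor$. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line. Raising $t$ to $s-1$ only weakens the requirements of Definition 1.1, so one parameter besides $q$ suffices.

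**Definition 2.1.** The list $l_1,\dots,l_q$ is a *committee with dissent $j$* separating $A$ and $B$ if

$$\#\{i:l_i(x)\le0\}\le j\quad(x\in A),\qquad \#\{i:l_i(x)<0\}\ge j+1\quad(x\in B).\tag{2.1}$$

This is a $(q-j,q-j-1,q)$-committee. A majority committee has dissent $\lfloor(q-1)/2\rfloor$. Conversely, for $j<q$, adding $|q-2j-1|$ constant functions turns (2.1) into a majority committee with fewer than $2q$ elements [2, Theorem 2.1].

Dissent $0$ means separation by a convex polyhedron, possibly unbounded. Let $m(A,B)$ be the least number of elements in a separating committee with dissent $0$. Let $M_n(q,j)$ be the supremum of $m(A,B)$ over all convex bodies $A$ and closed sets $B$ in $R^n$ that are separated by a committee with at most $q$ elements and dissent at most $j$.

**Theorem 2.1.** *For $n\ge2$ and all integers $0\le j<q$,*

$$c\,q^{\min(j+1,p)}(j+1)^{\lceil n/2\rceil-1}\le M_n(q,j)\le C\,q^{\min(j+1,p)}(j+1)^{\lceil n/2\rceil-1}.\tag{2.2}$$

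*If $q>n$, the lower bound is attained by a pair with $B=\{x:\operatorname{dist}(x,A)\ge1\}$.*

For example, $M_3(q,j)$ has order $q(j+1)$. In $R^4$, allowing a single dissenting vote raises the order from $q$ to $q^2$. Taking $j=q-1$ and using the conversion above gives the following.

**Corollary.** *For fixed $n\ge2$, the largest value of $m(A,B)$ over convex bodies $A$ and closed sets $B$ separated by a majority committee of at most $q$ elements is $\Theta(q^{n-1})$.*

Theorem 2.1 is proved in the next two sections. We first record two simple facts.

**Lemma 2.1.** *Let $A$ be nonempty and compact. In (2.1) one can make all elements nonconstant, with distinct zero hyperplanes, without increasing $q$ or $j$.*

**Proof.** A positive constant can be deleted. A nonpositive constant can be deleted if $j$ is lowered by one. Next, the maximum of any $j+1$ elements is positive on $A$, hence bounded away from zero there. So (2.1) survives the subtraction of small positive constants from the elements, and generic constants make the hyperplanes distinct. ∎

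The second fact is the hiding-set argument of Kaibel and Weltge [9].

**Lemma 2.2.** *If $X\subset B$ and the midpoint of any two distinct points of $X$ lies in $A$, then $m(A,B)\ge|X|$.*

**Proof.** A linear function positive on $A$ is negative at no more than one point of $X$. ∎

## REPLACING A COMMITTEE BY A POLYHEDRON

Fix a convex body $A$ and finitely many linear functions $l_i$. For a set $S$ of indices and a point $z$, put

$$W_S=\{x:l_i(x)\le0\text{ for all }i\in S\},\qquad V(z)=\{i:l_i(z)<0\}.$$

Call $S$ *blocked* if $W_S\cap A=\varnothing$. Call it *critical* if it is an inclusion-minimal blocked set and $W_S\ne\varnothing$.

A linear function *cuts off* a point if it is negative there and positive on $A$. We repeatedly use the following observation: a function that cuts off a point of $\operatorname{conv}(A\cup\{z\})$ also cuts off $z$.

**Lemma 3.1.** *A critical set $S$ has at most $n$ elements. If $|S|=n$, then the hyperplanes $l_i=0$, $i\in S$, meet in a single point $v\notin A$, and:*

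(a) *the line common to any $n-1$ of them meets $A$;*

(b) *$v\in\operatorname{conv}(A\cup\{z\})$ for every $z\in W_S$.*

**Proof.** The family consisting of $A$ and the sets $W_{\{i\}}$, $i\in S$, has empty intersection, while each proper subfamily has a common point. Helly's theorem gives $|S|+1\le n+1$.

Let $|S|=n$. If the gradients were linearly dependent, we could project the family along a direction in which all $l_i$, $i\in S$, are constant. This preserves the intersection pattern and contradicts Helly's theorem in $R^{n-1}$. Hence the functions $-l_i$, $i\in S$, form a system of affine coordinates. In these coordinates $v=0$ and $W_S$ is the nonnegative orthant.

Strict separation of $A$ from the orthant gives a vector $\lambda\ge0$ with $(\lambda,a)<0$ for all $a\in A$. By minimality of $S$, for each $i$ there is a point $a^i\in A$ whose coordinates other than the $i$th are nonnegative. Since $(\lambda,a^i)<0$, we have $\lambda_i>0$.

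We claim that every nonpositive vector is a nonnegative combination of $a^1,\dots,a^n$. (This is a standard property of M-matrices.) By Farkas' lemma it suffices to show that the inequalities $(\mu,a^i)\le0$, $i=1,\dots,n$, imply $\mu\ge0$. Otherwise take the least $\tau>0$ with $\mu+\tau\lambda\ge0$. Some coordinate $i$ of this vector vanishes, so $(\mu+\tau\lambda,a^i)\ge0$. But $(\mu,a^i)\le0$ and $(\lambda,a^i)<0$, a contradiction.

Write $-e_i=\sum_r\gamma_ra^r$ with $\gamma_r\ge0$, where $e_i$ is the $i$th basis vector. Dividing by $\sum\gamma_r$ gives a point of $A$ on the $i$th axis, which proves (a). For $z\ge0$, write $z+\sum_r\gamma_ra^r=0$ with $\gamma_r\ge0$. Dividing by $1+\sum\gamma_r$ proves (b). ∎

This lemma lets us count lines of the arrangement instead of vertices.

**Lemma 3.2.** *Let $\mathcal S$ be a family of critical sets. Let $\mathcal T$ consist of the members of $\mathcal S$ of size less than $n$ and of all $(n-1)$-subsets of its members of size $n$. Then at most $|\mathcal T|$ linear functions suffice to cut off every point of $\bigcup_{S\in\mathcal S}W_S$.*

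**Proof.** For each member $S$ of size less than $n$, take one function strictly separating the compact set $A$ from the closed convex set $W_S$.

Let $Y$ be the set of points $v$ that Lemma 3.1 assigns to the members of size $n$. For distinct $v,v'\in Y$, write $v\prec v'$ if $v\in\operatorname{conv}(A\cup\{v'\})$. This relation is transitive and implies $\operatorname{dist}(v,A)<\operatorname{dist}(v',A)$, so it is a strict partial order. Cut off each minimal point of $Y$ by one function. These functions cut off all of $Y$. By (b), they cut off all points of $W_S$ for every member $S$ of size $n$.

A line meeting $A$ contains at most two minimal points, one on each side of $A$. By (a), each minimal point lies on $n$ such lines, indexed by the $(n-1)$-subsets in the statement. So the number of minimal points is at most $2/n\le1$ times the number of those subsets. The subsets are not blocked, and hence differ from the members of $\mathcal S$ counted at the start. ∎

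We first deduce a bound that does not depend on the weights. Its order agrees with the one obtained from [4], and its constant is explicit.

**Theorem 3.1.** *Let a convex body $A$ be separated from $B$ by a committee with arbitrary dissent and at most $k$ distinct functions, where $k\ge2n-2$. Then $m(A,B)\le\binom{k}{n-1}$.*

**Proof.** Index the distinct functions, and let $\mathcal S$ consist of all critical sets. For $b\in B$ the set $V(b)$ is blocked by (2.1). It therefore contains a critical set $S$, and $b\in W_S$. Thus $m(A,B)\le|\mathcal T|$.

The family $\mathcal T$ consists of minimal blocked sets of size at most $n-1$ and unblocked sets of size $n-1$, so it is an antichain. Since $n-1\le k/2$, the Lubell–Yamamoto–Meshalkin inequality $\sum_{T\in\mathcal T}\binom{k}{|T|}^{-1}\le1$ gives $|\mathcal T|\le\binom{k}{n-1}$. ∎

**Remark.** For $n=2$ the bound is $k$. Thus voting saves no lines at all in separating a planar convex body.

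**Proof of the upper bound in Theorem 2.1.** The bound is nondecreasing in $q$ and $j$. We may therefore assume that $B\ne\varnothing$ and that the committee has exactly $q$ elements, has dissent $j<q$, and is normalized as in Lemma 2.1.

Call a point $z$ a *witness* if it lies on none of the hyperplanes and $|V(z)|=j+1$. Let $\mathcal S$ be the family of critical sets contained in $V(z)$ for some witness $z$.

STAGE 1. We show that $m(A,B)\le|\mathcal T|$. Given $b\in B$, choose $o\in\operatorname{int}A$ off the hyperplanes so that no point of the open segment $(o,b)$ lies on two of them. Along the segment, $|V(\cdot)|$ changes by one at each crossing. It starts at a value at most $j$ and is at least $j+1$ near $b$. So the segment contains a witness $z$.

The set $V(z)$ is blocked, hence $z\in W_S$ for some $S\in\mathcal S$. One of the functions from Lemma 3.2 cuts off $z$, and therefore cuts off $b$.

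Every member of $\mathcal T$ has at most $j+1$ elements, so $|\mathcal T|\le(q+1)^{j+1}$. This settles the case $j+1<p$. For the remaining case we use the sampling method of [3] twice.

STAGE 2. For each $T\in\mathcal T$ fix a witness $z_T$ with $T\subset V(z_T)$. For the purpose of counting, perturb the hyperplanes into general position without changing any sign at these finitely many points.

For an index set $I$, let $f(I)$ be the number of open cells of the arrangement $\{l_i=0\}_{i\in I}$ on which at most $n-1$ of these functions are negative. We claim that

$$f(I)\le C(|I|+1)^p.\tag{3.1}$$

This is clear for $|I|<n$. Otherwise each such cell has a vertex at which at most $n-1$ of the functions are negative, and each vertex belongs to $2^n$ cells. Retain each index of $I$ independently with probability $1/2$. With probability at least $2^{-(2n-1)}$, such a vertex becomes a vertex of the polyhedron on which all retained functions are nonnegative. By the upper bound theorem [10], a polyhedron given by at most $|I|$ inequalities has at most $C|I|^p$ vertices. This proves (3.1).

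STAGE 3. Put each of the $q$ indices into $I$ independently with probability $\beta=1/(j+2)$. For $T\in\mathcal T$, the event $V(z_T)\cap I=T$ has probability at least

$$\beta^{n-1}(1-\beta)^{j+1}\ge\beta^{n-1}/e.$$

Distinct sets $T$ for which this event occurs give distinct cells counted by $f(I)$. Since $|I|$ is binomial with mean $\beta q\ge1/2$,

$$|\mathcal T|\,\beta^{n-1}/e\le \mathrm E f(I)\le C(\beta q)^p.$$

As $n-1-p=\lceil n/2\rceil-1$, the upper bound follows. ∎

## BODIES FOR WHICH THE BOUND IS ATTAINED

We give two constructions, for small and for large dissent. In both, $B=\{x:\operatorname{dist}(x,A)\ge\rho\}$ for some $\rho>0$, and a homothety makes $\rho=1$.

**Lemma 4.1.** *Let $1\le\nu\le p$ and $u\ge3$ be integers. There is such a pair $A,B$ with $m(A,B)\ge u^\nu$ that is separated by a committee with dissent $\nu-1$ and at most $n^2u$ elements.*

**Proof.** Let $\Pi$ be a regular $u$-gon whose vertices $v_1,\dots,v_u$ lie on the unit circle. Write points of $R^n$ as $x=(x_1,\dots,x_\nu,y)$ with $x_i\in R^2$. Put

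$$P=\Pi^\nu\times[-1,1]^{n-2\nu},\qquad\varphi(z)=\max_a(v_a,z),\qquad\Phi(x)=\frac1\nu\sum_{i=1}^\nu\varphi(x_i).$$

On $P$ we have $\Phi\le1$, with equality exactly when every $x_i$ is a vertex of $\Pi$. Let $X$ consist of the $u^\nu$ such points with $y=0$.

Choose $\eta\in(0,1)$ so small that $\Phi\le1-\eta$ at all midpoints of distinct points of $X$, and no $z\in\Pi$ satisfies $(v_a,z)\ge1-\eta$ for two indices $a$. Define

$$A=\{x\in P:\Phi(x)\le1-\eta\},\qquad\rho=\eta\sqrt\nu.$$

The set $A$ is a convex body. The function $\Phi$ has Lipschitz constant $1/\sqrt\nu$, so $X\subset B$. Lemma 2.2 gives $m(A,B)\ge u^\nu$.

The committee contains each function $1-\eta/2-(v_a,x_i)$ once. For each facet inequality $\ell\ge0$ of $P$, it also contains $\nu$ copies of $\ell+\tau$, where $\tau>0$ is small. Its size is at most $\nu u+\nu(\nu u+2n)\le n^2u$.

At a point of $A$, all elements of the second kind are positive. Each $i$ contributes at most one nonpositive element of the first kind. Not every $i$ contributes, since otherwise $\Phi\ge1-\eta/2$. So at most $\nu-1$ elements are nonpositive.

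A point at which fewer than $\nu$ elements are negative lies in the compact set

$$Z_\tau=\{x:\ell(x)\ge-\tau\text{ for all facets, and }\varphi(x_i)\le1-\eta/2\text{ for some }i\}.$$

If $x\in Z_0\setminus A$, then $1-\eta<\Phi(x)<1$. Multiplying all $x_i$ by $(1-\eta)/\Phi(x)$ moves $x$ into $A$ through a distance less than $\eta\sqrt\nu$. Hence $Z_0\cap B=\varnothing$. The compact sets $Z_\tau$ decrease to $Z_0$ and $B$ is closed, so $Z_\tau\cap B=\varnothing$ for small $\tau$. This proves (2.1). ∎

In the second construction, $A$ is a sublevel set of a convex penalty for approaching the facets of a polytope, and the committee computes this penalty with bounded error. At each vertex, $n-1$ terms of the penalty are logarithmic. They supply the curvature that forces many facets. (Convex position in exponentially spaced grids also appears in the study of Helly numbers [11].) The remaining term is linear, which ties the error in the penalty to Euclidean distance.

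Fix the constants

$$\rho=2n^2,\qquad E=\rho+n,\qquad D=2E+2.$$

**Lemma 4.2.** *Let $u\ge4$ be even, let $h\ge2D$ be an integer, and put $j=n(h+n)$. There is a convex body $A$ such that $A$ and $B=\{x:\operatorname{dist}(x,A)\ge\rho\}$ are separated by a committee with dissent $j$ and at most $nu(j+1)$ elements, while*

$$m(A,B)\ge u^p\big(\lfloor h/D\rfloor-1\big)^{n-1}.\tag{4.1}$$

**Proof.** STAGE 1. We define the body and the committee. Let $P$ be the product of $p$ regular $u$-gons of inradius $L$ centered at the origin, multiplied by $[-L,L]$ if $n$ is odd. The number $L$ will be large in terms of $n,u,h$.

The polytope $P$ is simple. It has at most $nu$ facets and at least $u^p$ vertices, and it lies in the ball $|x|\le L\sqrt n$. Write its facet inequalities as $\ell_i(x)=L-(d_i,x)\ge0$, where $|d_i|=1$.

Call the facets arising from every second side of the first polygon *linear*, and all other facets *logarithmic*. Each vertex lies on one linear facet and $n-1$ logarithmic facets. For $y>0$ put

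$$g_i(y)=\begin{cases}\max(0,\,2j-y)&\text{for a linear facet},\\ \max(0,\,h-\log_2y)&\text{for a logarithmic facet}.\end{cases}$$

These functions are convex and nonincreasing, and they vanish for $y\ge w:=\max(2j,2^h)$. Take $L\ge2w$ so large that at each point of $P$ at most $n$ of the numbers $\ell_i$ are less than $w$. This is possible because $P$ is a dilate of a fixed simple polytope. Define

$$G_i(x)=g_i(\ell_i(x)),\qquad G=\sum_iG_i,\qquad A=\{x\in\operatorname{int}P:G(x)\le j\}.$$

For $a=1,\dots,j+1$, let $\theta_{i,a}>0$ be the solution of $g_i(\theta_{i,a})=a$. The set $A$ is convex and contains a neighborhood of the origin. It is compact because $\ell_i\ge\theta_{i,j}$ on it. The committee consists of all functions $\ell_i-\theta_{i,a}$.

STAGE 2. We verify (2.1). For $x\in A$, the inequality $\ell_i(x)\le\theta_{i,a}$ is equivalent to $a\le G_i(x)$. So at most $G(x)\le j$ elements are nonpositive at $x$.

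Now let $x\in R^n$ be a point at which at most $j$ elements are negative. We must show that $\operatorname{dist}(x,A)<\rho$. For every $i$ we have $\ell_i(x)\ge\theta_{i,j+1}$, since otherwise all $j+1$ elements with index $i$ would be negative. Hence $x\in\operatorname{int}P$ and $G_i(x)\le j+1$. At least $G_i(x)-1$ elements with index $i$ are negative, and at most $n$ terms $G_i(x)$ are nonzero. Therefore

$$G(x)\le j+n.\tag{4.2}$$

If $x\notin A$, then $G_{i_0}(x)>j/n=h+n$ for some $i_0$. Put $x'=(1-2n/L)x$, so that

$$\ell_i(x')=\ell_i(x)+2n\big(1-\ell_i(x)/L\big).$$

A value $\ell_i(x)\le L/2$ grows by at least $n$, while a value above $L/2\ge w$ stays above $L/2$. Thus no term $G_i$ increases.

The term $G_{i_0}$ decreases by at least $n$. For a linear facet this is immediate. For a logarithmic facet it follows from $\ell_{i_0}(x')\ge1$, which gives $G_{i_0}(x')\le h$. By (4.2), $x'\in A$. Finally, $|x-x'|\le2n\sqrt n<\rho$.

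STAGE 3. We construct the set $X$ for Lemma 2.2. Choose a vertex of $P$ and integers $a_1,\dots,a_{n-1}$ between $1$ and $\lfloor h/D\rfloor-1$. Number the facets through this vertex $0,1,\dots,n-1$, with $0$ the linear one. The functions $\ell_0,\dots,\ell_{n-1}$ are affine coordinates, so we may define a point $b$ by

$$G_i(b)=Da_i\quad(1\le i\le n-1),\qquad G_0(b)=j+E-D\sum_{i=1}^{n-1}a_i.\tag{4.3}$$

The last value lies between $h$ and $j$. Hence all $n$ values are at least $D$ and correspond to positive values of $\ell_i$. Moreover, $\ell_i(b)=2^{h-Da_i}\ge2^D\ge\rho$ for $1\le i\le n-1$.

The displacement of $b$ from its vertex does not depend on $L$. For large $L$, all other facet functions are therefore at least $2w$ at $b$. Thus $b\in\operatorname{int}P$ and $G(b)=j+E$. Let $X$ be the set of all these points. Its size is at least the right side of (4.1).

Suppose $x\in\operatorname{int}P$ and $|x-b|\le\rho$. In passing from $b$ to $x$, the term $G_0$ drops by at most $\rho$. Each logarithmic term in (4.3) drops by at most $1$, since its argument at most doubles. Hence $G(x)\ge j+E-\rho-(n-1)>j$. This proves $X\subset B$.

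Let $b,b'\in X$ be distinct, with midpoint $z$. By convexity, all the numbers

$$\Delta_i=\tfrac12\big(G_i(b)+G_i(b')\big)-G_i(z)$$

are nonnegative. We show that one of them is at least $E$.

If $b$ and $b'$ come from different vertices, take a facet $i$ through the first vertex but not the second. Then $G_i(b)\ge D$ and $\ell_i(z)\ge w$, so $\Delta_i\ge D/2>E$.

If they come from the same vertex, then, after exchanging them if necessary, some logarithmic facet through it has $G_i(b)\ge G_i(b')+D$. Since $\ell_i(z)\ge\ell_i(b')/2$, we have $G_i(z)\le G_i(b')+1$. So $\Delta_i\ge D/2-1=E$.

In both cases $G(z)\le j$, that is, $z\in A$. Lemma 2.2 gives (4.1). ∎

**Proof of the lower bound in Theorem 2.1.** Put $J=\min(j,\lfloor q/(4n)\rfloor-1)$.

Suppose first that $J\ge n(2D+n)$. Set $h=\lfloor J/n\rfloor-n$ and $j'=n(h+n)\le J$. Let $u$ be the largest even integer not exceeding $q/(n(j'+1))$. Then $h\ge2D$ and $u\ge4$. Also $h\ge c(j+1)$, because $j<q$, and $u\ge cq/(j+1)$. Lemma 4.2 gives a committee with dissent $j'\le j$ and at most $q$ elements, for a pair with

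$$m(A,B)\ge c\Big(\frac q{j+1}\Big)^p(j+1)^{n-1}=c\,q^p(j+1)^{\lceil n/2\rceil-1}.$$

Otherwise $j\le C$, again because $j<q$. It then suffices to obtain $cq^\nu$, where $\nu=\min(j+1,p)$. For $q\ge3n^2$, apply Lemma 4.1 with $u=\lfloor q/n^2\rfloor$.

For $q<3n^2$ we need only $m(A,B)\ge1$. If $q>n$, take a simplex $A$ and $B=\{x:\operatorname{dist}(x,A)\ge1\}$. If $q\le n$, let $B$ be one point outside $A$. This completes the proof of Theorem 2.1. ∎

**Remark.** The lower bound also holds for finite $B$, since $B$ may be replaced by $X$ in both lemmas.

## SEPARATION OF A BALL

The construction in Lemma 4.2 uses exponentially different scales. From dimension four on, dissent also helps for the ball. Let $Q_n(\varepsilon,j)$ be the least number of elements in a committee with dissent at most $j$ separating $\{|x|\le1\}$ from $\{|x|\ge1+\varepsilon\}$.

**Theorem 5.1.** *For $n\ge3$, $0<\varepsilon\le1$, and integers $0\le j\le1/\varepsilon$,*

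$$c\le\frac{Q_n(\varepsilon,j)}{\varepsilon^{-(n-1)/2}(j+1)^{-(n-3)/2}}\le C\big(\log(j+2)\big)^{(n-1)^2}.\tag{5.1}$$

*The lower bound holds for every $j\ge0$.*

A finite set $U\subset S^d$ is a *spherical $t$-design* if every polynomial of degree at most $t$ has the same mean over $U$ as over $S^d$. We use the following result of Bondarenko, Radchenko, and Viazovska.

**Theorem 5.2** [12]. *For $d\ge2$ and every integer $t\ge1$, there is a spherical $t$-design in $S^d$ with at most $C_dt^d$ points and pairwise distances at least $c_d/t$. Here $c_d,C_d>0$ depend only on $d$.*

**Proof of Theorem 5.1.** Put $d=n-1$.

STAGE 1. We prove the lower bound. By Lemma 2.1 we may take $l_i(x)=\alpha_i-(v_i,x)$ with $|v_i|=1$. For each unit vector $x$, (2.1) provides an element that is positive at $x$ and negative at $(1+\varepsilon)x$. Hence the bands

$$\{x\in S^d:\alpha_i/(1+\varepsilon)<(v_i,x)<\alpha_i\},\qquad0<\alpha_i<1+\varepsilon,$$

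cover the sphere. The sums below run over these indices. Put $h_i=\max(0,1-\alpha_i)$.

For uniform $x\in S^d$, the density of $z=(v_i,x)$ is proportional to $(1-z^2)^{d/2-1}$. So the $i$th band has measure at most $C\varepsilon(h_i+\varepsilon)^{d/2-1}$, and the cap $\{l_i\le0\}$ has measure at least $ch_i^{d/2}$. No point lies in more than $j$ caps, hence $\sum h_i^{d/2}\le Cj$.

We may assume $q\le\varepsilon^{-d/2}$, since otherwise the bound already holds. Then $\sum(h_i+\varepsilon)^{d/2}\le C(j+1)$, and Hölder's inequality gives

$$1\le C\varepsilon\sum_i(h_i+\varepsilon)^{d/2-1}\le C\varepsilon\,q^{2/d}(j+1)^{1-2/d}.$$

This is the lower bound in (5.1).

STAGE 2. For the upper bound we may assume that $j$ exceeds a large constant, since for bounded $j$ a polyhedron with $C\varepsilon^{-d/2}$ facets suffices [6]. Let $r=\max(d,\lceil\log_4j\rceil)$. For an integer $k\ge6$ to be chosen, consider the polynomial form of the Fejér kernel:

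$$F(z)=\prod_{a=1}^{k-1}\frac{z-z_a}{1-z_a},\qquad z_a=\cos\frac{2\pi a}k,\qquad F(\cos\vartheta)=\Big(\frac{\sin(k\vartheta/2)}{k\sin(\vartheta/2)}\Big)^2.$$

Define $g(z)=F(z)^r$ for $z\ge z_1$ and $g(z)=0$ otherwise. On $[z_1,\infty)$ the function $g$ increases strictly from $0$ to $\infty$, and $g(1)=1$. We have $z_1\ge1/2$ and $1-z_1\le2\pi^2/k^2$. Considering the factor $z-z_1$ alone therefore gives

$$g((1+\varepsilon)z)\ge(1+\varepsilon k^2/40)\,g(z),\qquad-1\le z\le1.\tag{5.2}$$

Let $U$ be an $rk$-design from Theorem 5.2. The sum $\mu=\sum_{v\in U}F((v,x))^r$ is the same for all unit vectors $x$. Taking $x\in U$ shows that $\mu\ge1$.

For $\vartheta\ge1/k$, at most $C(rk\vartheta)^d$ points of $U$ lie within angle $\vartheta$ of $x$. Also $F(\cos\vartheta)\le(\pi/(k\vartheta))^2$ for $0<\vartheta\le\pi$. Split the angles above $2\pi/k$ into the intervals $(2^i\pi/k,2^{i+1}\pi/k]$, $i\ge1$. Their total contribution to $\mu$ is at most

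$$C\sum_{i\ge1}(r2^i)^d4^{-ri}\le Cr^d4^{-r}.$$

Consequently there is $\Gamma=Cr^d\ge1$, independent of $k$, such that for all unit $x$

$$1\le\mu\le\Gamma,\qquad\mu-\Gamma/j\le\sum_{v\in U}g((v,x))\le\mu,\tag{5.3}$$

and the last sum has at most $\Gamma$ nonzero terms.

STAGE 3. Set

$$N=\lfloor j/\Gamma\rfloor,\qquad\kappa=4\Gamma/N,\qquad k=\big\lceil\sqrt{40\kappa/\varepsilon}\,\big\rceil.$$

For large $j$ we have $N\ge1$ and $\kappa\le1$. Also $k\ge6$, because $N\varepsilon\le1$. Define $\theta_a>z_1$ by $g(\theta_a)=a/N$. The committee consists of the functions $\theta_a-(v,\cdot)$ with $v\in U$ and $1\le a\le2N$. All $\theta_a$ are positive, so it suffices to check (2.1) on the spheres of radii $1$ and $1+\varepsilon$.

At a unit vector $x$, at most $N\sum_vg((v,x))\le N\mu$ elements are nonpositive. At $(1+\varepsilon)x$, each $v$ contributes at least $N(1+\kappa)g((v,x))-1$ negative elements. This follows from (5.2) and the inequality $(1+\kappa)g((v,x))\le2$. Summing over the nonzero terms in (5.3), we obtain at least

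$$N(1+\kappa)(\mu-\Gamma/j)-\Gamma\ge N\mu+N\kappa-3\Gamma>N\mu$$

negative elements. So the committee separates the sets with dissent $\lfloor N\mu\rfloor\le j$. Its size is

$$2N|U|\le CNr^d\Big(\frac{\Gamma}{N\varepsilon}\Big)^{d/2}\le C\,\Gamma^d j^{1-d/2}\varepsilon^{-d/2}.$$

Since $\Gamma^d\le C(\log j)^{d^2}$, the upper bound follows. ∎

## CONCLUSIONS

In each fixed dimension, the largest possible gain of an $(s,t,q)$-committee over polyhedral separation of a convex body has been found up to constant factors, for all values of $q$ and $q-s$. In the plane there is no gain. In $R^n$, the polyhedron used in the proof of Theorem 1.1 may need order $q^{n-1}$ facets when a majority committee of $q$ elements exists, and a separating polyhedron of that order is always available.

For the ball, dissent saves at most a constant factor in $R^3$. For $n\ge4$ and $j\le1/\varepsilon$, it saves a factor $(j+1)^{(n-3)/2}$ up to a power of $\log(j+2)$. We do not know whether the logarithmic factor in (5.1) can be removed.
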